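\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\eqd}{\overset{\mathrm{d}}{=}}
\newcommand{\pout}{p_{\mathsf{output}}}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Runge-Kutta Diffusion Sampling: \\ A Short Proof of Acceleration via Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

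\maketitle

\begin{abstract}
The cost of a diffusion sampler is governed by the number of score evaluations it makes. Wu, Chen and Wei proved that a stochastic Runge-Kutta sampler reaches KL error $\eps^2$ with $\widetilde O(d^{3/2}/\eps)$ evaluations when $\eps$ is small. Their proof combines a Girsanov argument for a path-dependent drift, bounds on higher derivatives of the score, and a separate analysis of the score error. We give a short, self-contained proof of their theorem that needs no stochastic calculus. The exact reverse step and the Runge-Kutta step share an independent Gaussian summand. Once it is removed, the two steps can be coupled so that both are close to the same affine function of one Gaussian vector. The resulting bound is also sharper: the $d^7$ term disappears, and the score error enters through its square instead of its square root.
\end{abstract}

\tableofcontents

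\section{Introduction}

Diffusion models \citep{sohl2015,ho2020,song2021} generate data by undoing a noising process in small steps. Each step queries a learned approximation of the score function, and these queries account for most of the running time. A basic task for theory is to determine how many steps a given sampler needs, and why.

\subsection{Acceleration by a stochastic Runge-Kutta step}

For the standard DDPM sampler in $\RR^d$, \citet{benton2024} showed that $\widetilde O(d/\eps^2)$ steps give error $\eps^2$ in Kullback-Leibler (KL) divergence. \citet{li2024accelerating} obtained $\widetilde O(d^3/\eps)$ by querying the score at a randomly perturbed point. \citet{wu2024} derived a different perturbation from a stochastic Runge-Kutta scheme and proved the rate $\widetilde O(d^{3/2}/\eps)$ for it. Their Theorem~1 is the subject of this paper.

The only proof of that theorem we know of is the original one. It interpolates the sampler by a process with a path-dependent drift, constructs an auxiliary SDE in order to apply Girsanov's theorem, and controls an It\^o-Taylor expansion through three spatial derivatives of the score. The score error is treated afterwards, by estimating a ratio of two Gaussian mixture densities.

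\subsection{Our contributions}

We prove the theorem for the same algorithm under the same assumptions. The argument has three ingredients.
\begin{enumerate}
\item[1)] Given the current point, the exact reverse step is a small posterior draw plus Gaussian noise. The Runge-Kutta step also contains Gaussian noise that the score query never sees. This common noise turns any mean-square coupling bound into a KL bound.
\item[2)] The score at the perturbed point is the mean of an exponential tilt of the posterior. An algebraic identity shows that this mean is nearly linear in the perturbation.
\item[3)] The exact step can be generated by an ODE whose velocity is again a tilted mean. The same identity linearizes it, and the two linearizations match.
\end{enumerate}
The score error is one more summand in the coupling error and needs no argument of its own. Table~\ref{table:compare} shows how the bound improves as a result. A better dependence on the score error was posed as an open direction by \citet{wu2024}.

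\begin{table}[t]
\centering
\begin{tabular}{ccc}
\toprule
\textbf{Discretization term} & \textbf{Score term} & \textbf{Reference} \\
\midrule
$d^3\kappa^2T+d^7\kappa^3(\delta^{-1}+T)$ & $\kappa^{1/2}d\sum_k\eps_{\mathsf{score},k}^{1/2}\,\sigma_{T-t_k}\lambda_{T-t_k}^{-1/2}$ & \citet{wu2024} \\
\midrule
$d^3\kappa^2T$ & $\sum_k\Delta_k\,\eps_{\mathsf{score},k}^2$ & This paper \\
\bottomrule
\end{tabular}
\caption{KL bounds for the stochastic Runge-Kutta sampler under Assumptions~\ref{as:support}--\ref{as:score}. Both also contain the initialization term $de^{-2T}$. The symbols are defined in Sections~\ref{sec:algorithm} and~\ref{sec:theory}.}
\label{table:compare}
\end{table}

\subsection{Other related works}

\paragraph{Discrete-time analyses.}
Comparing one-step transitions through the KL chain rule is the route taken by \citet{li2023towards,li2024accelerating}. The closest viewpoint to ours is that of \citet{reeves2025}. They write the exact step as a posterior draw plus Gaussian noise, show that matching two posterior moments gives a second-order KL rate, and note the connection with \citet{wu2024}. Their result requires exact moment matching and leaves the dependence on $d$ unspecified, so it does not yield the theorem studied here. It rests on the asymptotics of Gaussian-smoothed distances due to \citet{chenniles2022}. Our Lemma~\ref{lem:flow} is a dimension-free, non-asymptotic estimate in the same spirit.

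\paragraph{From couplings to KL divergence.}
It is well known that Gaussian noise converts mean-square error into KL error; \citet{altschuler2024} build a general framework around such regularization. For diffusion models, \citet{licai2024}, \citet{jainzhang2025}, \citet{jiao2025} and \citet{jainyin2026} compare a sampler with a probability flow step followed by fresh noise. For other samplers, this line of work gives better complexities, such as $\widetilde O(d/\eps)$ \citep{jainzhang2025} and $\widetilde O(d/\sqrt\eps)$ \citep{jainyin2026}. Rejection sampling even achieves polylogarithmic dependence on $1/\eps$ \citep{chen2026}. We use the same conversion, with the exact reverse transition as the reference.

\paragraph{Flows driven by conditional means.}
The ODE in Lemma~\ref{lem:flow} is an instance of the construction behind probability flows \citep{song2021}, rectified flows \citep{liu2023} and stochastic interpolants \citep{albergo2023}. We apply it to the posterior within a single step, and only as a proof device.

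\subsection{Notation}

We write $|x|$ for the Euclidean norm. For a random vector $V$, its law is $\cL(V)$ and $\|V\|_p\coloneqq(\EE|V|^p)^{1/p}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides logarithms of $d$, $1/\eps$ and $1/\delta$. Throughout, $g$ and $g'$ are $\cN(0,I_d)$ vectors, independent of each other and of all other sources of randomness. We use three textbook properties of the KL divergence: joint convexity, the chain rule and the data processing inequality.

\section{Algorithm: the stochastic Runge-Kutta sampler}
\label{sec:algorithm}

\subsection{Background: the forward process and its reversal}

Let $(X_t)_{0\le t\le T}$ be the Ornstein-Uhlenbeck process started from the data distribution $X_0\sim q_0$. This is the Markov process with transitions
\[
\cL(X_{u+t}\mid X_u)=\cN(\lambda_tX_u,\sigma_t^2I_d),\qquad \lambda_t\coloneqq e^{-t},\qquad \sigma_t\coloneqq\sqrt{1-e^{-2t}}.
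\]
Let $q_t$ denote the law of $X_t$ and, for $t>0$, its density. The reverse process and the score are
\[
Y_t\coloneqq X_{T-t},\qquad s(t,x)\coloneqq\nabla\log q_{T-t}(x).
\]
As the time reversal of a Markov process, $(Y_t)$ is Markov. We will also use the elementary bound
\begin{equation}\label{eq:sigma}
\sigma_t^2\ge\tfrac12\min\{1,t\}.
\end{equation}

\subsection{The update rule}

Fix a grid $0=t_0<\dots<t_K=T-\delta$ with $\delta>0$, and put $\Delta_k\coloneqq t_{k+1}-t_k$. Given score estimates $\wh s(t_k,\cdot)$, Algorithm~1 of \citet{wu2024} draws $\wh Y_{t_0}\sim\cN(0,I_d)$ and iterates
\begin{equation}\label{eq:update}
\wh Y_{t_{k+1}}=e^{\Delta_k}\Big(\wh Y_{t_k}+(1-e^{-2\Delta_k})\,\wh s\big(t_k,\wh Y_{t_k}+\zeta_{k,1}g\big)\Big)+\zeta_{k,2}\,g+\zeta_{k,3}\,g',
\end{equation}
with a fresh pair $(g,g')$ at every step. The coefficients are
\[
\zeta_{k,1}=\frac{2\sqrt{2f_1}}{e^{\Delta_k}-e^{-\Delta_k}},\qquad
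\zeta_{k,2}=\frac{\sqrt2\,f_3}{\sqrt{f_1}},\qquad
\zeta_{k,3}=\sqrt{2f_2-\frac{2f_3^2}{f_1}},
\]
where
\[
f_1=\tfrac12e^{2\Delta_k}-2e^{\Delta_k}+\Delta_k+\tfrac32,\qquad
f_2=\tfrac12(e^{2\Delta_k}-1),\qquad
f_3=\tfrac12(e^{\Delta_k}-1)^2.
\]
The law of $\wh Y_{t_K}$ is denoted by $\pout$.

\section{Theoretical guarantees}
\label{sec:theory}

The following are the hypotheses of \citet{wu2024}. Conditions involving $k$ are imposed for all $0\le k<K$.

\begin{assumption}[bounded support]\label{as:support}
$|X_0|\le\sqrt d$ almost surely.
\end{assumption}

\begin{assumption}[step sizes]\label{as:steps}
For some $\kappa\in(0,1/4)$ with $d^2\kappa\lesssim1$,
\begin{gather}
\Delta_k\le\kappa\min\{1,(T-t_{k+1})^2\},\label{eq:steps1}\\
1.3\Delta_k+(53\Delta_k+10\Delta_k^2)\big(\sigma_{T-t_k}^{-2}+\lambda_{T-t_k}^2\sigma_{T-t_k}^{-4}\big)d\le1/2.\label{eq:steps2}
\end{gather}
\end{assumption}

\begin{assumption}[score accuracy]\label{as:score}
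Whenever $|u-1|\le3.1\sqrt{\Delta_k\kappa}$ and $0\le v\le3.5\sqrt{\Delta_k}$,
\begin{equation}\label{eq:score1}
\EE\big|(\wh s-s)(t_k,uY_{t_{k+1}}+vg)\big|^2\le\eps_{\mathsf{score},k}^2.
\end{equation}
In addition, for every $y\in\RR^d$,
\begin{equation}\label{eq:score2}
\big|(\wh s-s)(t_k,y)\big|\le2\sqrt d\,\lambda_{T-t_k}\sigma_{T-t_k}^{-2}.
\end{equation}
\end{assumption}

\begin{theorem}[{\citealp[Theorem~1]{wu2024}}]\label{thm:main}
Let $T\gtrsim1$. If Assumptions~\ref{as:support}--\ref{as:score} hold, then
\[
\KL(q_\delta\parallel\pout)\lesssim d^3\kappa^2T+d^7\kappa^3(\delta^{-1}+T)+\kappa^{1/2}d\sum_{k=0}^{K-1}\eps_{\mathsf{score},k}^{1/2}\,\sigma_{T-t_k}\lambda_{T-t_k}^{-1/2}+de^{-2T}.
\]
\end{theorem}

\begin{remark}
The condition $T\gtrsim1$ is implicit in \citet{wu2024}, whose bound on the initialization error uses it. It cannot be omitted. Take $d=K=1$, $X_0=0$ and exact scores, and let $\kappa,\Delta_0\to0$. The left side tends to $(\sigma_T^2-1-\log\sigma_T^2)/2$, which is unbounded as $T\to0$, while the right side tends to $e^{-2T}$.
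\end{remark}

We deduce Theorem~\ref{thm:main} from a stronger statement that holds for every $T$. It involves the score error only at the query point, through
\[
\bar\eps_k\coloneqq\big\|(\wh s-s)(t_k,Y_{t_k}+\zeta_{k,1}g)\big\|_2.
\]

\begin{theorem}\label{thm:sharp}
If Assumption~\ref{as:support} holds and $100\,d\,\Delta_k\le\sigma_{T-t_k}^4$ for all $k$, then
\[
\KL(q_\delta\parallel\pout)\lesssim\sum_{k=0}^{K-1}\bigg(\frac{d^3\Delta_k^3}{\sigma_{T-t_k}^6}+\Delta_k\,\bar\eps_k^{\,2}\bigg)+\frac{de^{-2T}}{\sigma_T^2}.
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:analysis}. A suitable grid, given in Appendix~\ref{app:cor}, yields the following step count.

\begin{corollary}\label{cor:steps}
Let Assumption~\ref{as:support} hold and let $\eps,\delta\in(0,1)$. There are a horizon $T$ and a grid with $K=\widetilde O(d^{3/2}/\eps+d/\delta)$ steps for which $\KL(q_\delta\parallel\pout)\lesssim\eps^2+\sum_k\Delta_k\bar\eps_k^{\,2}$.
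\end{corollary}

For comparison, the corresponding corollary of \citet{wu2024} takes $\widetilde O(d^{3/2}/(\eps\delta))$ steps when $\eps\le d^{-1/2}$, and it has an additional error term $\eps^3d^{5/2}/\delta$.

\section{Analysis}
\label{sec:analysis}

The proof uses three short lemmas, which are established in Appendix~\ref{app:lemmas}. Steps~1--4 work under the hypotheses of Theorem~\ref{thm:sharp}. In Steps~1--3 we fix $k$ and abbreviate
\[
\Delta=\Delta_k,\qquad\lambda=\lambda_{T-t_k},\qquad\sigma=\sigma_{T-t_k},\qquad\beta=1-e^{-2\Delta},\qquad\eta=\beta/\sigma^2.
\]
The step size condition and the inequality $\beta\le2\Delta$ give $\Delta\le1/100$ and
\begin{equation}\label{eq:small}
\Delta\le\beta\le\eta\le\beta d/\sigma^4\le1/50.
\end{equation}
All we need to know about the Runge-Kutta coefficients is the following.

\begin{lemma}\label{lem:coef}
The numbers $a\coloneqq e^{-\Delta}\zeta_{k,2}/\sqrt\beta$, $b\coloneqq e^{-\Delta}\zeta_{k,3}/\sqrt\beta$ and $c\coloneqq\zeta_{k,1}/\sqrt\beta$ are positive and satisfy
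\[
a^2+b^2=1,\qquad0.7\le a^2\le0.8,\qquad c\le1,\qquad2ac=1+O(\Delta).
\]
\end{lemma}

\paragraph{Step 1: expressing both transitions through the posterior.}
Let $G\coloneqq Y_{t_k}-\lambda X_0\sim\cN(0,\sigma^2I_d)$, and set
\[
A\coloneqq-\sqrt\beta\,G/\sigma^2\sim\cN(0,\eta I_d),\qquad B\coloneqq A-\EE[A\mid Y_{t_k}].
\]
Write $\EE_x$ for expectation given $Y_{t_k}=x$, and put $m\coloneqq\EE_xA$ and $\Sigma\coloneqq\EE_x[BB^\top]$. Since $B=\sqrt\beta\,\lambda\sigma^{-2}(X_0-\EE[X_0\mid Y_{t_k}])$, Assumption~\ref{as:support} and \eqref{eq:small} give
\begin{equation}\label{eq:Bbound}
|B|\le2\sqrt{\beta d}/\sigma^2\le0.3.
\end{equation}
We compare the two transitions out of $x$ after applying the bijection $y\mapsto(e^{-\Delta}y-x)/\sqrt\beta$, which preserves KL divergence. Call the resulting laws $P_x$ for the reverse process and $\wh P_x$ for the sampler.

\emph{The exact transition.} The last forward increment is $W\coloneqq Y_{t_k}-e^{-\Delta}Y_{t_{k+1}}$. The pair $(W,G)$ is centered Gaussian and independent of $X_0$, with $\EE[WW^\top]=\EE[WG^\top]=\beta I_d$. Hence $\eta G-W\sim\cN(0,\beta(1-\eta)I_d)$ is independent of $(X_0,G)$. Since $-W/\sqrt\beta=A+(\eta G-W)/\sqrt\beta$, we obtain
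\begin{equation}\label{eq:exact}
P_x=\cL\big(m+B+\sqrt{1-\eta}\,g\ \big|\ Y_{t_k}=x\big).
\end{equation}

\emph{The sampler's transition.} The update \eqref{eq:update} reads
\begin{equation}\label{eq:sampler}
\wh P_x=\cL(\wh V+bg'),\qquad\wh V\coloneqq ag+\sqrt\beta\,\wh s\big(t_k,x+\sqrt\beta\,cg\big).
\end{equation}
To relate it to $B$, expand the square in $q_{T-t_k}(z)\propto\EE\exp(-|z-\lambda X_0|^2/(2\sigma^2))$ at $z=x+\sqrt\beta\,y$. By Bayes' rule,
\[
q_{T-t_k}(x+\sqrt\beta\,y)=q_{T-t_k}(x)\,e^{-\eta|y|^2/2}\,\EE_x\big[e^{\langle y,A\rangle}\big].
\]
The logarithmic gradient in $y$ gives a form of Tweedie's formula:
\begin{equation}\label{eq:tweedie}
\sqrt\beta\,s(t_k,x+\sqrt\beta\,y)=m-\eta y+\frac{\EE_x[Be^{\langle y,B\rangle}]}{\EE_x[e^{\langle y,B\rangle}]}.
\end{equation}

\paragraph{Step 2: linearizing tilted means.}
In this step, $B$ is any random vector with $\EE B=0$, $|B|\le1$ and covariance $\Sigma$. For $t,r\in[0,1]$ and $y\in\RR^d$, define
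\[
Z_{t,r}(y)\coloneqq\EE\big[e^{t\langle y,B\rangle-r|B|^2/2}\big],\qquad
M_{t,r}(y)\coloneqq\frac{\EE\big[Be^{t\langle y,B\rangle-r|B|^2/2}\big]}{Z_{t,r}(y)}.
\]

\begin{lemma}\label{lem:tilt}
We have $Z_{t,r}\ge e^{-1/2}$ everywhere, and $\big\|Z_{t,r}(g)\big(M_{t,r}(g)-t\Sigma g\big)\big\|_2\lesssim\|B\|_6^3$.
\end{lemma}

The case $r=0$ linearizes the last term of \eqref{eq:tweedie}. The case $r=t^2$, integrated over $t$, linearizes the exact transition.

\begin{lemma}\label{lem:flow}
There is a smooth map $\Phi:\RR^d\to\RR^d$ with $\Phi(g)\eqd g+B$ and $\big\|\Phi(g)-g-\tfrac12\Sigma g\big\|_2\lesssim\|B\|_6^3$.
\end{lemma}

\paragraph{Step 3: coupling the two transitions.}
Give $B$ its conditional law from Step~1, and let $\rho\coloneqq\sqrt{a^2-\eta}$. Then $\rho\in[0.8,1]$, so $|B/\rho|\le1$ by \eqref{eq:Bbound}. Take the map $\Phi$ that Lemma~\ref{lem:flow} provides for $B/\rho$, and set
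\[
V\coloneqq m+\rho\,\Phi(g)\eqd m+B+\rho g.
\]
Because $\rho^2+b^2=1-\eta$, \eqref{eq:exact} shows that $P_x=\cL(V+bg')$. By \eqref{eq:sampler}, both $P_x$ and $\wh P_x$ are therefore mixtures over $g$ of Gaussians with covariance $b^2I_d$. Joint convexity yields
\begin{equation}\label{eq:convex}
\KL(P_x\parallel\wh P_x)\le\EE_x\,\KL\big(\cN(V,b^2I_d)\parallel\cN(\wh V,b^2I_d)\big)=\frac{\EE_x|\wh V-V|^2}{2b^2}.
\end{equation}
Using \eqref{eq:tweedie} with $y=cg$, we decompose
\begin{align*}
\wh V-V={}&(a-\rho-\eta c)\,g+\Big(c-\frac1{2\rho}\Big)\Sigma g\\
&+\big[M_{c,0}(g)-c\Sigma g\big]-\rho\Big[\Phi(g)-g-\frac{\Sigma g}{2\rho^2}\Big]+\sqrt\beta\,(\wh s-s)(t_k,x+\zeta_{k,1}g).
\end{align*}
Note that $a-\rho=\eta/(a+\rho)$. Together with Lemma~\ref{lem:coef} and $\Delta\le\eta$, this shows that each of $c$, $1/(2\rho)$ and $1/(a+\rho)$ equals $1/(2a)+O(\eta)$. The coefficients in the first line are thus
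\[
a-\rho-\eta c=\eta\Big(\frac1{a+\rho}-c\Big)=O(\eta^2),\qquad c-\frac1{2\rho}=O(\eta).
\]
Each square bracket has mean square $O(\EE_x|B|^6)$, by Lemmas~\ref{lem:tilt} and~\ref{lem:flow} respectively. Also $\EE_x|\Sigma g|^2\le(\tr\Sigma)^2\le\EE_x|B|^4$ and $b^2\ge0.2$. So \eqref{eq:convex} gives
\[
\KL(P_x\parallel\wh P_x)\lesssim\eta^4d+\eta^2\,\EE_x|B|^4+\EE_x|B|^6+\beta\,\EE\big|(\wh s-s)(t_k,x+\zeta_{k,1}g)\big|^2.
\]
Now average over $x\sim q_{T-t_k}$. As in \citet{wu2024}, we bound averaged posterior moments by moments of the forward noise. Unconditionally $A\sim\cN(0,\eta I_d)$, so $\|B\|_4\le\|B\|_6\le2\|A\|_6\lesssim\sqrt{\eta d}$. Hence
\begin{equation}\label{eq:onestep}
\EE_{x\sim q_{T-t_k}}\KL(P_x\parallel\wh P_x)\lesssim\eta^4d+\eta^4d^2+\eta^3d^3+\beta\,\bar\eps_k^{\,2}\lesssim\frac{d^3\Delta^3}{\sigma^6}+\Delta\,\bar\eps_k^{\,2}.
\end{equation}

\paragraph{Step 4: summing over the steps.}
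Both $(Y_{t_k})_k$ and $(\wh Y_{t_k})_k$ are Markov chains. By data processing and the chain rule, $\KL(q_\delta\parallel\pout)$ is at most $\KL(q_T\parallel\cN(0,I_d))$ plus the sum over $k$ of the left side of \eqref{eq:onestep}. Since $q_T$ is a mixture of the laws $\cN(\lambda_TX_0,\sigma_T^2I_d)$, convexity and Assumption~\ref{as:support} give
\[
\KL\big(q_T\parallel\cN(0,I_d)\big)\le\frac12\Big(\lambda_T^2\,\EE|X_0|^2+d(\sigma_T^2-1)-d\log\sigma_T^2\Big)\le\frac d2\log\frac1{\sigma_T^2}\le\frac{de^{-2T}}{2\sigma_T^2}.
\]
This proves Theorem~\ref{thm:sharp}. \qed

\paragraph{Step 5: recovering Theorem~\ref{thm:main}.}
Let Assumptions~\ref{as:support}--\ref{as:score} hold, and keep the abbreviations above. Since $\sigma^{-2}+\lambda^2\sigma^{-4}=\sigma^{-4}$, condition \eqref{eq:steps2} implies $106\,d\Delta\le\sigma^4$. So Theorem~\ref{thm:sharp} applies, and we bound its three terms in turn.
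\begin{itemize}
\item By \eqref{eq:sigma} and \eqref{eq:steps1}, $\Delta\le4\kappa\sigma^4$. Hence $d^3\Delta^3/\sigma^6\le16d^3\kappa^2\Delta$, and these terms sum to at most $16d^3\kappa^2T$.
\item We have $Y_{t_k}+\zeta_{k,1}g\eqd uY_{t_{k+1}}+vg$ with $u=e^{-\Delta}$ and $v=\sqrt{\beta(1+c^2)}$. Here $|u-1|\le\Delta\le\sqrt{\Delta\kappa}$ and $v\le2\sqrt\Delta$, so \eqref{eq:score1} gives $\bar\eps_k\le\eps_{\mathsf{score},k}$. Moreover, \eqref{eq:score2} gives $\bar\eps_k\le2\sqrt d/\sigma^2$. Therefore
\[
\Delta\,\bar\eps_k^{\,2}\le4\kappa\sigma^4\Big(\frac{2\sqrt d}{\sigma^2}\Big)^{3/2}\eps_{\mathsf{score},k}^{1/2}\lesssim\kappa\,d^{3/4}\sigma\,\eps_{\mathsf{score},k}^{1/2}\le\kappa^{1/2}d\,\sigma\lambda^{-1/2}\eps_{\mathsf{score},k}^{1/2}.
\]
\item Finally, $de^{-2T}/\sigma_T^2\lesssim de^{-2T}$ because $T\gtrsim1$.
\end{itemize}
This proves Theorem~\ref{thm:main}, as well as the bound in the last row of Table~\ref{table:compare}. \qed

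\section{Discussion}

The proof traces the acceleration to the relation $2ac=1+O(\Delta)$. After normalization, the perturbed score query contributes $c\Sigma g$ to the step, whereas the exact transition calls for about $\Sigma g/(2a)$. When these agree, the leading error is the sixth posterior moment, which is the source of the factor $d^3$. The condition $d^2\kappa\lesssim1$ is never used.

The numerical range of $a^2$ in Lemma~\ref{lem:coef} serves only to keep $b$ and $\rho$ away from zero and to ensure $|B|\le\rho$. Theorem~\ref{thm:sharp} therefore also holds, with the same proof, for $a=b=c=1/\sqrt2$, which is the stochastic update of \citet{li2024accelerating}.

We have not tried to lower the power of $d$ or to relax the support assumption. Apart from a second moment in Step~4, that assumption enters only through \eqref{eq:Bbound}. A version of Lemmas~\ref{lem:tilt} and~\ref{lem:flow} for unbounded $B$ might remove it, together with the term $d/\delta$ in Corollary~\ref{cor:steps}.

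\appendix

\section{Technical lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:coef}}

Since $e^{2\Delta}\beta=2f_2$, we have $a^2=f_3^2/(f_1f_2)$ and $b^2=1-a^2$. Write $f_1=\int_0^\Delta(e^r-1)^2\,\dd r$ and $f_2=\int_0^\Delta e^{2r}\,\dd r$. As $r\le e^r-1\le re^\Delta$ on $[0,\Delta]$, each of $3f_1/\Delta^3$, $f_2/\Delta$ and $2f_3/\Delta^2$ lies in $[1,e^{2\Delta}]$. With $\Delta\le1/100$, this gives
\[
0.7\le\tfrac34e^{-4\Delta}\le a^2\le\tfrac34e^{4\Delta}\le0.8.
\]
Next, $\zeta_{k,1}\zeta_{k,2}=4f_3/(e^\Delta\beta)$, so
\[
2ac=\frac{8e^{-2\Delta}f_3}{\beta^2}=\Big(\frac2{1+e^{-\Delta}}\Big)^2\in[1,e^{2\Delta}].
\]
In particular, $2ac=1+O(\Delta)$ and $c\le e^{2\Delta}/(2a)\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:tilt}}

Jensen's inequality gives $Z_{t,r}\ge e^{-r\EE|B|^2/2}\ge e^{-1/2}$. Let $\EE_B$ and $\EE_g$ denote integration over $B$ alone and over $g$ alone, and put
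\[
F\coloneqq t\langle g,B\rangle-r|B|^2/2,\qquad R\coloneqq e^F-1-t\langle g,B\rangle.
\]
Because $B$ is centered, $\EE_B\big[(B-t\Sigma g)(1+t\langle g,B\rangle)\big]=t\Sigma g-t\Sigma g=0$. Therefore
\begin{equation}\label{eq:identity}
Z_{t,r}(g)\big(M_{t,r}(g)-t\Sigma g\big)=\EE_B\big[(B-t\Sigma g)e^F\big]=\EE_B\big[(B-t\Sigma g)R\big].
\end{equation}
For fixed $B$, write $\langle g,B\rangle=|B|\xi$ with $\xi\sim\cN(0,1)$. Since $|B|\le1$, we have $|F|\le|B|(1+|\xi|)$, and so
\[
|R|\le\tfrac12F^2e^{|F|}+\tfrac12|B|^2\le|B|^2(1+|\xi|)^2e^{1+|\xi|}.
\]
Thus $\EE_gR^4\lesssim|B|^8$. Also $\EE_g|\Sigma g|^4\le3(\tr\Sigma^2)^2\le3(\tr\Sigma)^4=3\|B\|_2^8$. Apply Jensen's inequality in $B$ and then the Cauchy-Schwarz inequality in $g$. The mean square of \eqref{eq:identity} is at most
\[
\EE_B\Big[\big(\EE_g|B-t\Sigma g|^4\big)^{1/2}\big(\EE_gR^4\big)^{1/2}\Big]\lesssim\EE\Big[\big(|B|^2+\|B\|_2^4\big)|B|^4\Big]\le2\|B\|_6^6,
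\]
where the last step uses $\|B\|_2\le\|B\|_4\le\|B\|_6\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

For $t\in[0,1]$, the vector $g+tB$ has density $Z_{t,t^2}$ with respect to $\cN(0,I_d)$. By Bayes' rule,
\[
u_t(y)\coloneqq M_{t,t^2}(y)=\EE[B\mid g+tB=y].
\]
This vector field is smooth in $(t,y)$ and bounded by $1$. Hence the ODE $\partial_t\Phi_t=u_t(\Phi_t)$ with $\Phi_0=\mathrm{id}$ defines a smooth family of diffeomorphisms of $\RR^d$. We take $\Phi\coloneqq\Phi_1$ and write $y_t\coloneqq\Phi_t(g)$.

We first verify the standard fact that $y_t\eqd g+tB$. Let $\psi$ be smooth with compact support, and put $\psi_t\coloneqq\psi\circ\Phi_t^{-1}$. These functions are supported in a common compact set. Differentiating $\psi_t\circ\Phi_t=\psi$ gives $\partial_t\psi_t=-\langle u_t,\nabla\psi_t\rangle$, so
\[
\frac{\dd}{\dd t}\EE\,\psi_t(g+tB)=\EE\big\langle B-u_t(g+tB),\nabla\psi_t(g+tB)\big\rangle=0.
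\]
It follows that $\Phi_t^{-1}(g+tB)\eqd g$, as claimed.

Next, the ODE gives
\[
\Phi(g)-g-\tfrac12\Sigma g=\int_0^1\big(u_t(y_t)-t\Sigma y_t\big)\,\dd t+\int_0^1t\,\Sigma(y_t-g)\,\dd t.
\]
By Minkowski's inequality, it suffices to show that each integrand has $L^2$ norm $O(\|B\|_6^3)$. For the first, Lemma~\ref{lem:tilt} and the resulting bound $Z_{t,t^2}\le e^{1/2}Z_{t,t^2}^2$ give
\[
\EE|u_t(y_t)-t\Sigma y_t|^2=\EE\big[Z_{t,t^2}(g)\,|M_{t,t^2}(g)-t\Sigma g|^2\big]\lesssim\|B\|_6^6.
\]
For the second, conditional Jensen gives $\|y_t-g\|_2\le\int_0^t\|u_r(y_r)\|_2\,\dd r\le\|B\|_2$. The operator norm of $\Sigma$ is at most $\|B\|_2^2$, so $\|\Sigma(y_t-g)\|_2\le\|B\|_2^3\le\|B\|_6^3$. \qed

\section{Proof of Corollary~\ref{cor:steps}}
\label{app:cor}

Set $T=1+\frac12\log(d/\eps^2)$, $L=T+\log(1/\delta)$ and $\gamma=\eps/\sqrt{d^3L}$. Starting from $t_0=0$, take
\[
\Delta_k=\min\big\{\gamma\sigma_{T-t_k}^2,\ \sigma_{T-t_k}^4/(100d),\ T-\delta-t_k\big\}
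\]
until $T-\delta$ is reached. Theorem~\ref{thm:sharp} applies to this grid, and its initialization term is $O(\eps^2)$. Since $\sigma_t$ is increasing, \eqref{eq:sigma} gives
\[
\sum_k\frac{\Delta_k}{\sigma_{T-t_k}^2}\le\int_\delta^T\frac{\dd t}{\sigma_t^2}\le2L,\qquad
\sum_k\frac{\Delta_k}{\sigma_{T-t_k}^4}\le\int_\delta^T\frac{\dd t}{\sigma_t^4}\le4(T+\delta^{-1}).
\]
The discretization term is therefore at most $2d^3\gamma^2L=2\eps^2$. Every step before the last satisfies $1\le\Delta_k/(\gamma\sigma_{T-t_k}^2)+100d\Delta_k/\sigma_{T-t_k}^4$. Summing over $k$ yields
\[
K\le1+2L/\gamma+400d(T+\delta^{-1})=\widetilde O\big(d^{3/2}/\eps+d/\delta\big),
\]
as required. \qed

\end{document}
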